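# Tight Bounds on the Number of Experiments for Finding Direct Effects in Single-Entry Equivalence Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

When several variables carry the same information about a target, observational data may locate a direct effect only up to a cluster of candidates. The ODLP algorithm of Statnikov et al. (2015) resolves such clusters with a number of experiments that can be linear in their total size. We determine how far this number can be reduced. We assume an acyclic network, correctly identified clusters, correct detection of causal responses, and a single variable through which outside influence enters each cluster. The last condition holds for almost all coefficients in linear Gaussian networks whose clusters are full equivalence classes. Suppose that $m$ direct effects lie in clusters of at most $s$ variables and that an experiment may manipulate $b$ variables. Then

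$$\Theta\left(\frac{ms}{b}+\min\left\{\sqrt{\log\frac m\delta},\ \log\log\frac{ms}{\delta},\ \log s\right\}\right)$$

adaptive experiments are sufficient and, in the worst case, necessary to find them with failure probability at most $\delta\le 1/4$. With experiments of unrestricted size, one cluster of any size can be resolved in at most 11 experiments on average, whereas deterministic methods need $\lceil\log_2 s\rceil$.

**Keywords:** local causal pathway discovery, information equivalence, experimental design, randomized algorithms, lower bounds

## 1. Introduction

The direct causes and direct effects of a target variable form its local causal pathway. Finding this pathway generally requires experiments, and information equivalence can make many of them necessary. If a direct effect has a thousand noise-free copies, observational data need not distinguish the original from any copy. Statnikov et al. (2015) designed ODLP for this situation. It groups candidates into equivalence clusters and then manipulates one variable at a time, using up to $n+1$ experiments for $n$ candidates. Its authors proposed multi-variable experiments and non-manipulable targets as subjects for further work.

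This paper asks for the smallest number of experiments that any method can use. We consider clusters with a *single entry*, such as those in the benchmark P1000 that was built to test ODLP. For such clusters, one large experiment reveals every direct cause, so the difficulty lies in the direct effects. Repeated halving finds these in logarithmically many experiments, and no deterministic method does better.

We obtain three results under the assumptions of Section 2. First, randomization removes the dependence on cluster size. With experiments of unrestricted size, a pathway with $m$ direct effects can be found in $1+11\lceil\sqrt{\log_2(m/\delta)}\rceil$ experiments with probability at least $1-\delta$, without manipulating the target. Second, this rate is optimal. On a sufficiently large cluster, the best worst-case failure probability after $k$ experiments is $2^{-\Theta(k^2)}$ as $k$ grows. Third, we determine the optimal number of experiments for direct effects, up to an absolute constant, for every number of clusters, cluster size, experiment size and $\delta\le1/4$.

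Section 2 gives the model and Section 3 reviews earlier work. Section 4 presents the algorithms, Section 5 the matching lower bounds, and Section 6 the limitations. Proofs are in the appendices.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

We consider a causal Bayesian network on a directed acyclic graph with target $T$. Other variables are written in lower case. Every variable counts as its own ancestor and descendant. A set within a cluster is *closed* if it contains all ancestors of its members within that cluster. We write $\log$ for $\log_2$.

**Definition of target information equivalence** (Lemeire, 2007): Variables $x$ and $y$ are equivalent if both are associated with $T$, and both $T\perp x\mid y$ and $T\perp y\mid x$ hold.

**Definition of entry:** A variable $r$ is the entry of a set $C\ni r$ if every other member of $C$ has at least one parent and has all its parents in $C$.

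**Definition of experiment and response:** An experiment on a set $S$ removes the edges into $S$ and randomizes its members independently. A variable $y\notin S$ *responds* to $x\in S$ if some directed path from $x$ to $y$ meets $S$ only at $x$.

As in ODLP, an observational method such as iTIE* (Statnikov et al., 2013) supplies disjoint clusters, none containing $T$. We assume the following throughout.

- **(A1) Correct clusters.** Every parent and child of $T$ lies in a cluster, and every cluster contains a parent or child of $T$.
- **(A2) Single entry.** Every cluster has an entry.
- **(A3) Correct responses.** A manipulated variable $x$ and an unmanipulated variable $y$ are found to be associated exactly when $y$ responds to $x$.

The graph inside a cluster is otherwise arbitrary and unknown. The next statement shows that (A2) arises naturally. Its proof is in Appendix A.

**Proposition 1** *Consider a centered linear Gaussian network with independent noises, in which a fixed set of variables, each having a parent, is noise-free. For almost all edge coefficients:*

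1. *Two variables associated with $T$ are equivalent exactly when they are proportional.*
2. *Every maximal set of proportional variables has an entry.*
3. *Population associations satisfy (A3).*

### 2.2 From Local Pathways to Entries

By acyclicity, every member of a cluster descends from its entry. A directed path cannot leave a cluster and return, since it would have to return through the entry. Responses inside a cluster therefore depend only on the manipulations in that cluster, and different clusters can share an experiment.

A child of $T$ must be the entry of its cluster. We call such a cluster an *effect cluster*. It consists of descendants of $T$, so it contains no parent of $T$.

Now manipulate all clustered variables at once. Every parent of $T$ is manipulated, so $T$ responds to its parents and to nothing else. This finds the direct causes. By (A1), the clusters containing none of them are the effect clusters. It remains to find their entries.

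**Definition of experiment complexity:** Suppose that $m$ effect clusters of at most $s$ variables each are given. Then $N(m,s,b,\delta)$ is the least $k$ for which an adaptive randomized algorithm, using at most $k$ experiments on at most $b$ variables each, finds all $m$ entries with probability at least $1-\delta$ on every network satisfying (A1)–(A3).

## 3. Prior Methods and Bounds

### 3.1 Methods That Assume Faithfulness

Eberhardt et al. (2005) proved logarithmic upper and lower bounds for learning a causal graph with multi-variable experiments. Hu et al. (2014) showed that randomization lowers the optimal worst-case expected number to $\Theta(\log\log n)$ when the essential graph is known. Shanmugam et al. (2015) studied experiments of limited size, and Choo and Shiragur (2023) studied the orientation of selected edges.

The work of Hu et al. is closest to ours, and we borrow its idea of amplifying a small failure probability over many independent components. Its algorithm starts from a known skeleton, which observational data cannot supply inside an equivalence cluster.

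### 3.2 Methods Based on Responses

Ancestral relations can be learned with $O(\log n)$ multi-variable experiments (Kocaoglu et al., 2017). This is the best earlier bound that we know to carry over to our setting. Konobeev et al. (2023) analyzed randomized single-variable search for a parent of the target in an unknown graph. Mazaheri et al. (2026) recover an entire graph with $O(n^2)$ experiments, under a condition that tolerates the path cancellations excluded by (A3).

### 3.3 Root Finding in Random Trees

Given the shape of a random recursive tree, the optimal confidence set for its first vertex has size $\exp(\Theta(\sqrt{\log(1/\delta)}))$ (Bubeck et al., 2017; Addario-Berry et al., 2024). Our rate resembles this one, and our lower bound also uses recursive trees. In our problem, however, the edges are hidden, the graph is chosen adversarially, and information comes from adaptive experiments.

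## 4. New Methods

We describe each method for one cluster with entry $r$, and take all graph notions within that cluster. Three elementary facts are used.

- **Testing.** In an experiment on $S$, the variables that are manipulated or respond are exactly the descendants of $S$. To see this, take the last member of $S$ on a directed path. These variables make up the whole cluster exactly when $r\in S$.
- **Halving.** Consequently, if $r$ is known to lie in $W$, it can be found in $\lceil\log|W|\rceil$ experiments.
- **Restriction.** If only a set $W\ni r$ is manipulated and observed, it behaves as a cluster with entry $r$. Its edges represent directed paths with no interior vertex in $W$, and its ancestral relations are unchanged.

**Definition of screen:** Give each variable one of nine colors, uniformly and independently, and perform one experiment on each color class. Let $R(x)$ be the set of variables that respond to $x$. A variable *survives* if it responds in none of the nine experiments.

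By the testing fact, a variable survives exactly when all its ancestors share its color. The survivors thus form a closed set containing $r$. There may be very many of them, but the following lemma shows that few outperform all their own ancestors.

**Lemma 1** *Fix nonnegative weights on the variables, and let $w(X)$ be the total weight of a set $X$. Call a survivor $x\ne r$ a record if*

$$w(\{x\}\cup R(x))>w(R(u))\quad\text{for every ancestor }u\ne x\text{ of }x.$$

*For every integer $j\ge1$, a screen has at least $j$ records with probability at most $2^{-j}$.*

The proofs for this section are in Appendix B.

### 4.1 Algorithm Ranked Screening

The input is a cluster and an integer $k\ge1$.

1. Perform $k$ independent screens, with response sets $R_1,\dots,R_k$. Let $W$ be the set of variables that survive all of them.
2. Repeat $k$ times:
   - (a) For each $i$, choose $x_i\in W$ with the largest $|R_i(x_i)|$.
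   - (b) Manipulate $X=\{x_1,\dots,x_k\}$.
   - (c) If $r\in X$, find it by halving and stop. Otherwise delete the descendants of $X$ from $W$.
3. Report failure.

**Theorem 1** *Under (A1)–(A3), Ranked Screening uses at most $11k$ experiments of unrestricted size and never names a wrong variable. It fails on a given cluster with probability at most $2^{-k^2}$. With one screen, and with step 2 repeated until success, it uses at most 11 experiments in expectation on one cluster.*

**Trace of the algorithm:** Take the edges $r\to x$, $r\to y$, $x\to u$ and $x\to v$, and use one screen. Suppose that $r$ and $x$ share a color that no other variable has. They are the only survivors, with $R(r)=\{y\}$ and $R(x)=\{u,v\}$. The algorithm first manipulates $x$ and discards it, because $r$ and $y$ do not respond. On the next repetition it manipulates $r$, and every other variable responds.

**Source of the efficiency:** Each unsuccessful repetition uses up one record in *every* screen. Failure therefore requires $k$ records in each of $k$ independent screens.

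### 4.2 Algorithm Marked Screening

A second method is better when there are many clusters of moderate size. It repeatedly reduces the number of candidates to about its square root, a pattern familiar from parallel maximum finding (Valiant, 1975). The input is a cluster of at most $s$ variables, where $s\ge2$, and an integer $L\ge1$.

1. Perform a screen and let $W$ be its set of survivors.
2. Repeat at most $\lceil\log\log s\rceil$ times, while $t=|W|>16L^2$:
   - (a) Mark each member of $W$ independently with probability $t^{-1/2}$. Perform an independent screen restricted to $W$.
   - (b) Manipulate the set $X$ of variables $x$ for which $R(x)$ contains a marked variable.
   - (c) If $r\in X$, replace $W$ by $X$. Otherwise replace it by the set $Y$ of survivors of this screen that do not descend from $X$.
3. If $|W|\le16L^2$, find $r$ by halving. Otherwise report failure.

**Theorem 2** *Under (A1)–(A3), Marked Screening uses at most $10\lceil\log\log s\rceil+2\log L+14$ experiments of unrestricted size and never names a wrong variable. It fails on a given cluster with probability at most $4s2^{-L}$.*

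## 5. Lower Bounds

### 5.1 Networks

A *copy network* has $m$ clusters, each a rooted tree on $s$ variables. The root of cluster $i$ equals $T+\varepsilon_i$, where $T,\varepsilon_1,\dots,\varepsilon_m$ are independent standard Gaussians. Every other variable in a cluster equals its parent.

These networks satisfy (A1)–(A3), and their observational distribution does not depend on the trees. All our lower bounds hold for them, even if the algorithm may manipulate $T$ and receives the exact joint distribution from each experiment.

### 5.2 Results

The quadratic exponent in Theorem 1 cannot be improved.

**Theorem 3** *Let $k\ge0$ and $\ln s\ge4\cdot6^k$. There is a distribution on copy networks with one cluster of size $s$ under which every algorithm using $k$ experiments, of any size, fails to find the entry with probability at least $2^{-(k^2+6k+1)}$.*

The proof, in Appendix C, re-roots a random recursive tree at a hidden vertex of depth $k+1$. Whatever the first experiment is, with probability $2^{-O(k)}$ it leaves a smaller instance of the same problem entirely unexplored.

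Our main result adds the remaining lower bounds and is proved in Appendix D.

**Theorem 4** *Under (A1)–(A3), for all integers $m\ge1$, $s\ge2$, $b\ge1$ and all $0<\delta\le1/4$,*

$$N(m,s,b,\delta)=\Theta\left(\frac{ms}{b}+\min\left\{\sqrt{\log\frac m\delta},\ \log\log\frac{ms}{\delta},\ \log s\right\}\right),$$

*with absolute constants. The optimal worst-case expected number of experiments for algorithms that are always correct has the order given by $\delta=1/4$. With experiments of unrestricted size, the optimal deterministic number is exactly $\lceil\log s\rceil$.*

Table 1 lists several special cases.

| Experiments | Algorithm and clusters | Optimal number |
|---|---|---|
| Single-variable | Randomized or deterministic | $\Theta(ms)$ |
| Unrestricted | Deterministic | $\lceil\log s\rceil$ |
| Unrestricted | Randomized, $m=1$ | $\Theta(1)$ |
| Unrestricted | Randomized, $m=s$ | $\Theta(\log\log 2s)$ |
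| Unrestricted | Randomized, worst case over $s$ | $\Theta(\sqrt{\log 2m})$ |

Table 1: Experiments needed to find the direct effects under (A1)–(A3), with $\delta=1/4$ for randomized algorithms.

## 6. Discussion

No rule for choosing single-variable experiments can improve the linear worst case of ODLP by more than a constant factor. For single-entry clusters, multi-variable experiments reduce the count to a logarithm. Randomizing them as well gives a bound that depends only on the number of direct effects and the required confidence.

These results count experiments. They do not account for the sample size needed to make (A3) hold, which may grow with the number of manipulated variables. The constants have not been optimized, and halving remains preferable for clusters as small as those of P1000.

Two extensions are left open. The first is to tolerate errors in the response tests. The second is to treat clusters with several entries, or equivalences between sets of variables, for which the testing fact of Section 4 can fail.

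## Appendix A. Proof of Proposition 1

Take the coefficients to be algebraically independent over the rationals, which excludes a null set. Represent each variable by its vector of loadings on the noises. Its coordinates are sums of distinct path monomials. The vector is nonzero because every parentless variable has noise.

1. Proportional variables associated with $T$ are plainly equivalent. Conversely, equivalence gives the correlation identities $\rho_{Tx}=\rho_{Ty}\rho_{xy}$ and $\rho_{Ty}=\rho_{Tx}\rho_{xy}$. Since $\rho_{Tx}\neq0$, we get $\rho_{xy}^2=1$.

2. Let $r$ be the first member of a maximal proportional set in a topological order, and let $y$ be another member. No noise of $y$ can occur in $r$, so $y$ is noise-free. Write $y=\sum_p\beta_pp$ over its parents. The loadings of $r$ and of these parents do not involve the $\beta_p$. Each $2\times2$ minor of the pair $(r,y)$ vanishes and is linear in the $\beta_p$. By algebraic independence, the corresponding minor of each pair $(r,p)$ vanishes. Thus every parent of $y$ is proportional to $r$.

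3. In an experiment on $S\ni x$, the covariance of $x$ and $y\notin S$ is $\operatorname{Var}(x)$ times the sum of the monomials of the directed paths from $x$ to $y$ that meet $S$ only at $x$. It is nonzero exactly when such a path exists. ∎

## Appendix B. Analysis of the Algorithms

**Proof of Lemma 1.** We use a recoloring and counting argument of the Peierls type. Condition on the color of $r$ and call it red. Each other variable is red independently with probability $1/9$. The red set $P$ determines the survivors, their response sets and the records.

Let $Q$ consist of $r$ and all ancestors of records. It is closed and contained in $P$. Fix $\ell\ge1$. For each $P$ with $|Q|=\ell+1$, define

$$P'=P\setminus(Q\setminus\{r\}).$$

As a red set, $P'$ is $8^\ell$ times as likely as $P$. We bound the number of sets $P$ that give the same $P'$.

For $c\notin P'$, let $g(c)$ be the total weight of the variables reachable from $c$ by directed paths that avoid $P'$, including $c$ itself. The function $g$ is determined by $P'$. Let $u\in Q$, and let $c\notin P'$ be a child of $u$.

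- Suppose $c\in Q$. Then $c$ is an ancestor of a record $x$, and a directed path from $c$ to $x$ lies in $Q\setminus\{r\}$. All of $\{x\}\cup R(x)$ is therefore reachable from $c$ while avoiding $P'$. Since $u$ is an ancestor of $x$ other than $x$, we get $g(c)>w(R(u))$.
- Suppose $c\notin Q$. Since $Q$ is closed, no descendant of $c$ lies in $Q$. A path from $c$ that avoids $P'$ thus avoids $P$, and its vertices belong to $R(u)$. Hence $g(c)\le w(R(u))$.

So among the children of $u$ outside $P'$, those in $Q$ have strictly larger $g$ than all the others.

Explore $Q$ from $r$ by breadth-first search, queuing new vertices in a fixed order. At each vertex, note the number $d$ of its children in $Q$ that have not yet been discovered. These are exactly its $d$ undiscovered children outside $P'$ with the largest $g$. The set $P'$ and the sequence of numbers $d$ therefore determine $Q$, and hence $P=P'\cup Q$.

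The sequence has $\ell+1$ nonnegative terms with sum $\ell$. There are $\binom{2\ell}{\ell}\le2^{2\ell-1}$ such sequences. Summing over $P'$ gives

$$\Pr(|Q|=\ell+1)\le2^{2\ell-1}8^{-\ell}=2^{-\ell-1}.$$

Having $j$ records forces $|Q|\ge j+1$, which has probability at most $\sum_{\ell\ge j}2^{-\ell-1}=2^{-j}$. ∎

**Proof of Theorem 1.** The algorithm uses at most $9k+k+\lceil\log k\rceil\le11k$ experiments. Any answer is correct by the testing fact.

The set $W$ is always closed and contains $r$. Consider an unsuccessful repetition. Then $x_i\ne r$, and every ancestor $u$ of $x_i$ lies in $W$, so $1+|R_i(x_i)|>|R_i(u)|$. Thus $x_i$ is a record of screen $i$ for unit weights. It is then deleted from $W$, so different repetitions give different records.

Failure requires at least $k$ records in every screen. The records of a screen depend only on that screen's colors. By independence and Lemma 1, failure has probability at most $(2^{-k})^k$.

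With one screen, the expected number of unsuccessful repetitions is at most $\sum_{j\ge1}2^{-j}=1$. The expected total is at most $9+1+1$. ∎

**Proof of Theorem 2.** The three steps use at most $9$, $10\lceil\log\log s\rceil$ and $2\log L+5$ experiments. The set $W$ always contains $r$, so any answer is correct.

A variable with more than $L$ ancestors survives step 1 with probability at most $9^{-L}$. Except with probability $s9^{-L}$, every member of $W$ therefore has at most $L$ ancestors. Assume this, and consider one repetition conditional on the past.

*Size of $X$.* By the Chernoff bound, there are more than $2\sqrt t$ marks with probability at most $e^{-\sqrt t/3}\le2^{-L}$. Every member of $X$ is an ancestor of a marked variable. Outside this event, $|X|\le2L\sqrt t$.

*Size of $Y$.* Define $Y$ as in step 2(c), whether or not $r\in X$. Give marked variables weight 1 and the others weight 0. No ancestor of a member of $Y$ has a marked responder, so each marked member of $Y\setminus\{r\}$ is a record. By Lemma 1, applied conditionally on the marks, there are at least $L$ such members with probability at most $2^{-L}$.

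Call the color of $r$ red. Ancestors of survivors are red, and their responders are not. Hence $Y$ is determined by the colors and by the marks of the non-red variables. Given these, the number of marks in $Y\setminus\{r\}$ is binomial with success probability $t^{-1/2}$. If $|Y|>2L\sqrt t$, its mean is at least $L$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Therefore

$$\tfrac12\Pr(|Y|>2L\sqrt t)\le2^{-L}.$$

*Conclusion.* Except with probability $3\cdot2^{-L}$, a repetition replaces $t$ by at most $2L\sqrt t$. It then replaces $t/(4L^2)$ by at most its square root. This quantity starts below $s$, so it is at most 2 after $\lceil\log\log s\rceil$ such repetitions. The total failure probability is at most

$$s9^{-L}+3\lceil\log\log s\rceil2^{-L}\le4s2^{-L}.\qquad∎$$

## Appendix C. Proof of Theorem 3

In a rooted tree, define the *outcome* of an experiment on $S$ as the map sending each vertex to its nearest ancestor in $S$, or to $*$ if there is none. In cluster $i$ of a copy network, each variable equals that ancestor, or equals $T+\varepsilon_i$ in the case $*$. The outcomes thus determine the joint distribution, and we may give them to the algorithm in place of data. For a fixed distribution on trees, averaging over the algorithm's coins lets us assume that it is deterministic.

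**Lemma 2** *Consider a family of rooted trees on the same vertices. Suppose that a nonempty set $U$ is closed in all of them, and that each vertex outside $U$ has the same parent in all of them. Then the outcome of $S$ is a fixed function of the outcome of $S\cap U$ on the subtree induced by $U$. If $U\subseteq S$ or $U\cap S=\emptyset$, all the trees give the same outcome.*

**Proof.** The route from any vertex towards the root is fixed until it meets $S$ or $U$. This proves the first claim. In the two special cases, the outcome on $U$ is the identity or the constant $*$. ∎

**The distribution.** Choose a pair $(f,r)$ uniformly among those satisfying two conditions:

- The map $f$ sends each $v\in\{2,\dots,s\}$ to a member of $\{1,\dots,v-1\}$.
- Iterating $f$ from $r$ reaches 1 in exactly $j$ steps.

Orient the tree with edges $\{v,f(v)\}$ away from $r$, and call its law $\mu_{s,j}$.

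Write the path from 1 to $r$ as $1<x_1<\dots<x_j=r$, and put $h(v)=1/(v-1)$. A given path is consistent with $(s-1)!\prod_ih(x_i)$ maps $f$. Its probability is therefore proportional to $\prod_ih(x_i)$. Given the path, the remaining values $f(v)$ are independent and uniform.

Extend $h$ additively to sets, and let $H=h(\{2,\dots,s\})\ge\ln s$. We prove the theorem for $\mu_{s,j}$ with $j=k+1$, by induction on $k$.

If $k=0$, each vertex is the root with probability at most $1/H\le1/4$, which suffices. Let $k\ge1$. Then $H\ge4\cdot6^k\ge8(j+1)$.

**Step 1: the hidden path may lie on one side of the first experiment.** Let that experiment be $S$. It splits $\{2,\dots,s\}$ into manipulated and unmanipulated vertices. One of these parts, $A$, has $h(A)\ge H/2$.

Let $A_1$ be the shortest initial segment of $A$ with $h(A_1)\ge H/8$, and let $A_2=A\setminus A_1$. Since $h(v)\le1$,

$$h(A_2)\ge3H/8-1\ge H/4+j.$$

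Let $e_i(B)$ be the sum of $\prod_{v\in I}h(v)$ over the $i$-element subsets $I$ of $B$. Choosing distinct elements one at a time gives

$$e_{j-1}(A_2)\ge\frac{(H/4)^{j-1}}{(j-1)!},\qquad e_j(\{2,\dots,s\})\le\frac{H^j}{j!}.$$

Consequently,

$$\Pr(x_1\in A_1;\ x_2,\dots,x_j\in A_2)=\frac{h(A_1)\,e_{j-1}(A_2)}{e_j(\{2,\dots,s\})}\ge\frac j2\,4^{-j}\ge4^{-j}.\tag{1}$$

**Step 2: a large subtree may lie on the same side.** Define $U$ by starting with $\{x_1\}$ and examining $v>x_1$ in increasing order. Add $v$ when $v\in A$ and $f(v)\in U$.

Condition on a path in the event (1). If $z$ members of $U$ precede $v\in A_2$, then $v$ joins $U$ with probability $zh(v)$ when it is off the path, and with certainty when it is on the path. So $|U|$ stochastically dominates the final value $Z$ of the following counter. It starts at 1, and at each $v\in A_2$ it rises from $z$ to $z+1$ with probability $zh(v)$.

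One such step multiplies the expectation of $z$ by $1+h(v)$ and that of $z(z+1)$ by $1+2h(v)$. Since $1+y\ge2^y$ on $[0,1]$,

$$M:=\mathbb EZ=\prod_{v\in A_2}(1+h(v))\ge2^{H/4+j},\qquad \mathbb EZ^2\le2\prod_{v\in A_2}(1+2h(v))\le2M^2.$$

The Paley–Zygmund inequality gives $\Pr(Z\ge M/2)\ge M^2/(4\,\mathbb EZ^2)\ge1/8$. Moreover, $\ln(M/2)\ge H(\ln2)/4\ge H/6\ge4\cdot6^{k-1}$. Together with (1), this shows that the event

$$E=\{x_1,\dots,x_j\in A\ \text{ and }\ \ln|U|\ge4\cdot6^{k-1}\}$$

has probability at least $4^{-j}/8=2^{-(2k+5)}$.

**Step 3: that subtree is a fresh instance.** Partition $E$ into cells according to the set $U$ and the values of $f$ outside $U$. In a cell we have $f(\min U)=1$, and two things remain to be specified:

- a smaller element $f(v)\in U$ for each $v\in U\setminus\{\min U\}$;
- a vertex $r\in U$ that reaches $\min U$ in exactly $j-1$ steps.

Every such choice belongs to the cell. Indeed, it has $x_1=\min U$, its vertices $x_1,\dots,x_j$ lie in $U\subseteq A$, and the construction of Step 2 returns the same $U$. The original pair was uniform, so these choices are conditionally uniform. After order-preserving relabeling, the rooted tree on $U$ has law $\mu_{|U|,k}$.

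The set $U$ is connected and contains the root, so it is closed. The edges not contained in $U$ are fixed within the cell and are directed away from $U$. Lemma 2 therefore applies. Since $U\subseteq A$, the first outcome is constant on the cell. Each later outcome can be simulated by one experiment on the tree induced by $U$.

By induction, the algorithm errs with probability at least $2^{-((k-1)^2+6(k-1)+1)}$ in each cell. Multiplying by $\Pr(E)$ gives $2^{-(k^2+6k+1)}$. ∎

## Appendix D. Proof of Theorem 4

Put $\lambda=\log(m/\delta)\ge2$. Let $F$ denote the minimum in the theorem, and note that $F\ge1$.

### D.1 Upper Bound

First allow experiments of any size and treat all clusters simultaneously. Use the cheapest of three methods:

- Ranked Screening with $k=\lceil\sqrt\lambda\rceil$;
- Marked Screening with $L=\lceil\log(4ms/\delta)\rceil$;
- halving.

By Theorems 1 and 2 and a union bound, $O(F)$ experiments find all entries with probability at least $1-\delta$.

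Now impose the limit $b$. If $b<m$, take the clusters $b$ at a time and test their variables one by one. This uses at most $\lceil m/b\rceil s\le2ms/b$ experiments.

If $b\ge m$, divide each cluster into blocks of at most $\lfloor b/m\rfloor$ variables, using as few blocks as possible. Testing one block per cluster in each experiment locates all the blocks that contain entries within $2ms/b+1$ experiments. Restrict to these blocks. They contain at most $b$ variables in total, so the unrestricted method applies.

### D.2 The Term $ms/b$

Let each cluster be a star directed away from an independent, uniformly random center. Fix the algorithm's coins and all centers except that of cluster $i$.

Consider the run in which cluster $i$ always answers as though its center had not been manipulated. List the $q$ distinct variables of that cluster manipulated in this run, in order of first use. Stop the run if $q$ reaches $s$.

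If the center is the $p$th listed variable, the true run manipulates at least $p$ variables of the cluster. If the center is unlisted, the two runs coincide. The expected number of manipulations in the cluster is therefore at least $q/2$, and the error probability is at least $(s-q-1)/s$.

Now average over the coins and the other centers. Error at most $1/4$ forces $\mathbb Eq\ge3s/4-1\ge s/4$. Summing over clusters, an algorithm with $k$ experiments has $kb\ge ms/8$. In particular, $k\ge1$.

### D.3 The Term $F$

**Lemma 3** *If $s>2^k$, there is a distribution on rooted trees with $s$ vertices under which every $k$-experiment algorithm errs with probability at least $2^{-(k+1)2^k}$.*

**Proof.** Let $t=2^k+1$. Choose uniformly among the $t^{t-1}$ rooted trees on $\{1,\dots,t\}$, and make all further vertices children of vertex 1.

Against a deterministic algorithm, we maintain a set $U$ and fixed parents outside it, such that every rooted tree on $U$ is consistent with the outcomes so far. Initially $U=\{1,\dots,t\}$. Given an experiment $S$, replace $U$ by the larger of $U\cap S$ and $U\setminus S$. Make the discarded vertices children of one retained vertex. By Lemma 2, all remaining trees give the same outcome.

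After $k$ experiments, $|U|\ge2$, so the algorithm errs on at least one tree. That tree has probability $t^{-(t-1)}\ge2^{-(k+1)2^k}$. ∎

The next lemma is a form of the product theorem for decision trees (Nisan et al., 1999).

**Lemma 4** *If the optimal $k$-experiment success probability for one tree drawn from $\mu$ is $p$, then for $m$ independent trees, with experiments of unrestricted size, it is $p^m$.*

**Proof.** For a nonnegative measure $\nu$ on instances, let $V_k(\nu)$ be the largest mass on which a $k$-experiment algorithm succeeds. Then $V_0(\nu)$ is the largest mass of a single answer, and

$$V_k(\nu)=\max_S\sum_oV_{k-1}(\nu_{S,o}),$$

where $\nu_{S,o}$ is the restriction of $\nu$ to instances on which $S$ has outcome $o$. For a product measure, $V_0$ factors over the clusters, and each $\nu_{S,o}$ is again a product measure. By induction, the summands factor. So do the sum and the maximum, since outcomes and experiments range independently over the clusters. ∎

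Suppose that $k$ experiments achieve error at most $\delta$. If some distribution forced error at least $2\delta/m$ on one cluster, Lemma 4 would force error at least $1-e^{-2\delta}>\delta$ on $m$ clusters. Every single-cluster lower bound is therefore smaller than $2\delta/m=2^{1-\lambda}$.

By Lemma 3, either $s\le2^k$ or $(k+1)2^k>\lambda-1$. Since $k\ge1$,

$$k=\Omega(\min\{\log s,\ \log\lambda\}).\tag{2}$$

By Theorem 3, either $\ln s<4\cdot6^k$ or $k^2+6k+1>\lambda-1$. Hence

$$k=\Omega(\min\{\log\log s,\ \sqrt\lambda\}).\tag{3}$$

Finally, $\log\log(ms/\delta)=\log(\lambda+\log s)$. If $\lambda\ge\log s$, this is at most $2\log\lambda$, and (2) gives $k=\Omega(F)$. Otherwise it is at most $2\log\log s$, and (3) gives $k=\Omega(F)$. Combining this with Appendix D.2 proves the formula.

### D.4 Algorithms That Are Always Correct

Our algorithms report their failures. Repeating the version with $\delta=1/4$ until it succeeds multiplies the bound by at most $4/3$ in expectation. Conversely, an always-correct algorithm can be stopped after four times its worst-case expected cost. By Markov's inequality, it then fails with probability at most $1/4$.

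A deterministic algorithm that is always correct needs $2^k\ge s$ by Lemma 3, and halving attains $\lceil\log s\rceil$. ∎
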